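\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\nnode}{n_{\mathrm{node}}}

\title{Convex Rank Scores for Universal Distributional Prediction with Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random forest with many predictors relies on its splitting criterion to find those that affect the outcome distribution. The Wilcoxon criterion, like squared error, compares two child nodes through a single number and misses some distributional differences entirely. We show that a single number can suffice. If the within-node ranks are passed through a strongly convex score, any two distinct distributions are separated at every mixing proportion except at most one. We prove that greedy forests with such a score are consistent for \emph{every} sparse conditional distribution, whether continuous, ordinal or mixed, under almost every small perturbation of the covariate distribution. No additivity, stochastic ordering, marginal signal or localization is assumed. The predictors are discrete or binned, the noise predictors are independent of the others, and their number may be nearly exponential in the sample size. We also classify all analytic scores: the forest converges at a polynomial rate if and only if some nonzero derivative of even order keeps a constant sign. The Wilcoxon score fails this test, and an arbitrarily small quadratic term repairs it. As an application, we show that survival forests with log-rank splitting have the same guarantee under covariate-independent censoring, however the hazards cross.
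\end{abstract}

\section{Introduction}

Random forests \citep{breiman} estimate a conditional distribution by pooling the outcomes that share leaves with the prediction point \citep{meinshausen}. When there are many predictors, only a few can be split along any branch, and the splitting criterion must find the right ones. A predictor may change the spread or shape of the outcome without changing its location, or it may lower a hazard early and raise it later. A criterion intended for distributional prediction should detect all such effects.

Our starting point is the Wilcoxon random forest (WRF) of \citet{shi}, which recomputes the outcome ranks in each node and maximizes the squared rank-sum statistic. This criterion is invariant to monotone transformations and handles ties. Its authors prove consistency under the assumption that the forest weights localize, which they do not derive from the criterion. That leaves a basic question: can a linear rank statistic, with its one degree of freedom, guide a greedy tree to an arbitrary conditional distribution? The same question arises for log-rank splitting in random survival forests \citep{rsf}. The expected answer is no, since every such statistic has alternatives that it cannot see.

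Existing theory mostly avoids the question. Consistency of distributional forests has been proved by assuming that variation within cells vanishes \citep{elie}, or that every predictor is split with probability bounded below \citep{cevid}. Results for survival forests use a fixed finite covariate space \citep{ik} or, in high dimension, assume a marginal signal \citep{cui}. For conditional means, the usual hypotheses are additivity \citep{scornet,kt} or sufficient impurity decrease \citep{chi,xu}. Closest to our work is the smoothed analysis of \citet{kst}, in which the covariate distribution is slightly perturbed at random. In that setting \citet{bdm} showed that greedy trees learn sparse Boolean functions, and \citet{ck} treated dependent binary predictors with a different algorithm. For a binary outcome, however, the mean determines the distribution. For a general outcome, no perturbation of the covariates helps squared error to see a pure change of spread.

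In this paper, we show that the answer is yes, and we determine for which rank scores. Ranks are computed from the pooled sample, so the feature of the distribution that a rank statistic examines depends on the proportions of the groups. This dependence is usually regarded as a defect \citep{brunner}. We show that for a strongly convex score it makes the signal strictly monotone in the mixing proportion. From this we derive a finite-sample error bound for greedy forests that is uniform over all sparse conditional distributions (Theorem~\ref{thm:main}). We then find the exact condition on an analytic score for a polynomial rate (Theorem~\ref{thm:class}), and extend the bound to censored outcomes (Theorem~\ref{thm:surv}). To our knowledge, these are the first high-dimensional consistency results for rank-based or log-rank splitting that do not restrict how the active predictors affect the outcome.

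Section 2 studies the signal of a single split. Section 3 defines the forest and states the main results. Section 4 applies them to survival forests, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

\section{Rank-Score Regression Tree}

\subsection{Review of Splitting Criteria: Fixed Scores and Midranks}

Let a node $A$ with $n_A$ observations be split into children $L$ and $R$ of sizes $n_L$ and $n_R$. Given a score $\psi_i$ for each observation in $A$, the reduction in the sum of squared errors is
\begin{equation}\label{eq:delta}
\Delta(A,L)=\frac{n_Ln_R}{n_A}\,(\bar\psi_L-\bar\psi_R)^2,
\end{equation}
which we set to zero if a child is empty. Standard regression trees use $\psi_i=Y_i$. The WRF uses the midrank $r_{i,A}$ of $Y_i$ within $A$.

If the score is a fixed function $\psi(Y_i)$, then two distributions with the same mean of $\psi$ cannot be separated, whatever the group sizes. The same holds for any finite list of fixed functions. Midranks also have a permanent blind spot: they do not separate distributions that are symmetric about a common point.

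\subsection{Node Splitting with a General Rank Score}

A \emph{rank score} is a nonconstant smooth function $\varphi$ on $(0,1)$ with
\begin{equation}\label{eq:growth}
|\varphi^{(k)}(u)|\le C_k\{u(1-u)\}^{-k},\qquad k\ge1 .
\end{equation}
For a cumulative distribution function (CDF) $H$, let
\[
H^*(y,v)=(1-v)H(y^-)+vH(y),\qquad \psi_H(y)=\int_0^1\varphi\{H^*(y,v)\}\,dv .
\]
We use \eqref{eq:delta} with $\psi_i=\psi_{\hat H_A}(Y_i)$, where $\hat H_A$ is the empirical CDF in the node. Tied outcomes thus receive their average score. For $\varphi(u)=u$ we have $\psi_i=(r_{i,A}-1/2)/n_A$, which gives the Wilcoxon criterion. Every rank score has the same invariance to increasing transformations and the same order of computation.

Suppose that a node consists of two groups with CDFs $F$ and $G$, in proportions $1-t$ and $t$. The population difference in mean scores is
\begin{equation}\label{eq:signal}
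a(t)=\int\psi_{H_t}\,d(G-F),\qquad H_t=(1-t)F+tG,\quad 0<t<1 .
\end{equation}
We call $a(t)$ the \emph{signal}, and call $t$ \emph{blind} if $a(t)=0$. Define $D_t$ on $[0,1]$ by
\[
D_t\{H_t^*(y,v)\}=G^*(y,v)-F^*(y,v),\qquad D_t(0)=D_t(1)=0 .
\]
This is $G-F$ on the pooled rank scale. Its largest absolute value is the Kolmogorov distance $\|G-F\|=\sup_y|G(y)-F(y)|$.

\begin{proposition}[Derivatives of the signal]\label{prop:deriv}
For every rank score, all CDFs $F$ and $G$, and every $k\ge1$,
\begin{equation}\label{eq:deriv}
a^{(k-1)}(t)=-\frac1k\int_0^1\varphi^{(k)}(u)\,D_t(u)^k\,du .
\end{equation}
\end{proposition}

The proof is in Supplementary Section~\ref{s:props}. For $k=1$ the integrand is linear in $D_t$, and crossing CDFs can cancel. For $k=2$ it contains $D_t^2$, so nothing cancels when $\varphi''>0$. The signal is then strictly decreasing in $t$ whenever $F\ne G$. For continuous CDFs this case is a differential form of the inequality $\int\varphi(F)\,dG+\int\varphi(G)\,dF\ge2\int_0^1\varphi$ of \citet{vk}, whose quadratic case goes back to \citet{lehmann}. Those authors used it to construct new two-sample tests. We use it to analyze ordinary linear rank statistics.

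\subsection{The Index of a Rank Score}

The \emph{index} of $\varphi$ is the least $m\ge1$ such that $\varphi^{(2m)}$ is not identically zero and does not change sign on $(0,1)$. If there is no such $m$, the index is infinite.

\begin{proposition}[Number of blind proportions]\label{prop:zeros}
Let $\varphi$ be a rank score that is analytic on $(0,1)$, with index $m$.
\begin{enumerate}
\item[(a)] If $m<\infty$ and $F\ne G$, then $a$ has at most $2m-1$ zeros, counted with multiplicity.
\item[(b)] For every positive integer $N\le2m-1$, there are $F\ne G$ with smooth densities on $[0,1]$ for which $a$ has a zero of multiplicity at least $N$ at $t=1/2$.
\item[(c)] If $\varphi(u)+\varphi(1-u)$ is constant, or if $\varphi$ is a polynomial of infinite index, there are $F\neq G$ for which every proportion is blind.
\end{enumerate}
\end{proposition}

The Wilcoxon score $u$ and the normal score $\Phi^{-1}(u)$ have infinite index and fall under (c). The log-rank score $-\log(1-u)$ has index one. So does
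\[
\varphi_\beta(u)=(u-\tfrac12)+\beta(u-\tfrac12)^2,\qquad 0<\beta<1 .
\]
The quadratic term costs little against location shifts. For an error density $g$ with variance $\sigma_g^2$, the classical Pitman efficiency of $\varphi_\beta$ relative to squared error is at least $12\sigma_g^2(\int g^2)^2(1-\beta)^2/(1+\beta^2/15)$, because $\varphi_\beta'\ge1-\beta$. The lower bound $0.864$ of \citet{hl} is therefore recovered as $\beta\to0$.

For an example, let $D(u)=(\sin2\pi u-2\sin4\pi u)/20$, and let $F(u)=u-D(u)/2$ and $G(u)=u+D(u)/2$ on $[0,1]$. These distributions are symmetric and have equal means and variances. Squared error and the Wilcoxon score have zero signal at every $t$. By \eqref{eq:deriv}, the signal of $\varphi_\beta$ is $-\beta(t-1/2)/160$.

\section{Rank-Score Random Forest}

\subsection{Algorithm for the Rank-Score Random Forest}

Let $(\X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., with $n\ge3$ and $p$ predictors. For now each predictor takes values in $\{1,\dots,r\}$, where $r\ge2$. Given a minimum impurity reduction $\lambda$, each tree is grown as follows.
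\begin{enumerate}
\item Draw a subsample of fixed size $n'\ge n/2$ without replacement, for example $n'\approx0.632n$.
\item At a node $A$, compute the scores $\psi_i$ from the subsample observations in $A$.
\item Examine the predictors in random order, \textit{mtry} at a time, until some split $\{x_j\le v\}$ has $\Delta>\lambda$. Make the best split found. If none of the $p$ predictors provides one, $A$ is a leaf.
\item Apply steps 2 and 3 to both children.
\end{enumerate}
As in the WRF, a tree predicts with the empirical CDF of all training outcomes in the leaf, and the forest averages these CDFs over any number of trees. Our analysis uses only two features of step 3: every split made has $\Delta>\lambda$, and no leaf has such a split. We measure the error of a fitted $\hat F$ by
\[
\loss(\hat F)=\int\|\hat F(\cdot\mid\x)-F(\cdot\mid\x)\|\,dP_{\X}(\x).
\]

\subsection{Consistency of the Distribution Estimator}

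\begin{assumption}[Score]\label{ass:score}
For some $m\ge1$, $\kappa>0$ and $\nu\ge1$, the derivative $\varphi^{(2m)}$ does not change sign, and $\int_I|\varphi^{(2m)}|\ge\kappa|I|^\nu$ for every interval $I\subset(0,1)$. We write $q=2m+\nu$.
\end{assumption}

\begin{assumption}[Sparsity]\label{ass:sparse}
There is an unknown set $S$ of $s\ge1$ predictors such that $(\X_S,Y)$ is independent of the remaining predictors.
\end{assumption}

\begin{assumption}[Perturbed covariate distribution]\label{ass:smooth}
Fix any distribution $\pi$ on $\{1,\dots,r\}^S$, any CDFs $F_b$ for $b\in\{1,\dots,r\}^S$, and $\sigma\in(0,1]$. Weights $w_{jv}$ are drawn once, independently and uniformly from $[1,1+\sigma]$. Given the weights,
\[
P(\X_S=b)\propto\pi(b)\prod_{j\in S}w_{j,b_j},\qquad Y\mid\X_S=b\ \sim\ F_b .
\]
\end{assumption}

Assumption~\ref{ass:score} holds with $q=3$ for $\varphi_\beta$ and for the log-rank score. Assumption~\ref{ass:sparse} allows arbitrary dependence within $S$ and within its complement. Assumption~\ref{ass:smooth} leaves the conditional distributions unperturbed and unrestricted. Some exceptional covariate distributions must be excluded for any criterion that examines one predictor at a time. For instance, if $Y$ is the parity of two independent fair bits, it is independent of each of them.

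Let $L_n=1$ if $\varphi'$ is bounded, and $L_n=\log n$ otherwise.

\begin{theorem}[Error bound for every conditional distribution]\label{thm:main}
Suppose Assumptions~\ref{ass:score}--\ref{ass:smooth} hold. There are constants $C_0$ and $C$, depending only on $\varphi$, with the following property. For each $\delta\in(0,1)$ there is a set of weights of probability at least $1-\delta$, not depending on $n$ or $p$, on which, whenever $n\ge r^s$ and $\lambda\ge C_0L_n^2\log(np)$, each tree with probability at least $1-6/n$ splits only on predictors in $S$ and satisfies
\begin{equation}\label{eq:main}
\loss(\hat F)\le C\left(\frac{r^s}{\sigma\delta}\right)^{27s}\left(\frac\lambda n\right)^{1/(2q)} .
\end{equation}
For these weights, the expected error of the forest is at most the right side of \eqref{eq:main} plus $6/n$.
\end{theorem}

The proof is in Supplementary Sections~\ref{s:pop}--\ref{s:main}. The three corollaries below use Assumptions~\ref{ass:score} and~\ref{ass:sparse} and take $\lambda=C_0L_n^2\log(np)$. The first says that, for discrete predictors, the tree eventually removes all heterogeneity.

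\begin{corollary}[Exact recovery]\label{cor:exact}
Under Assumption~\ref{ass:smooth}, for almost every $w$ there is $c>0$, not depending on $n$ or $p$, such that the following holds when $\lambda\le cn$. With probability at least $1-6/n$, a tree splits only on $S$, and $F(\cdot\mid\X)$ is almost surely constant on each of its leaves.
\end{corollary}

For $\varphi_\beta$, a sample size of order $\log p$ therefore suffices, with no search over subsets of predictors.

Next let $\X\in[0,1]^p$. Start from any distribution of $\X_S$ and any conditional CDFs $F(\cdot\mid\x)$, and allow splits only at multiples of $1/r_n$, where $r_n$ is a power of two. A single perturbation serves for all resolutions. Let $v_\ell(x)$ label the dyadic interval of length $2^{-\ell}$ containing $x$. Reweight the distribution of $\X_S$ by
\begin{equation}\label{eq:multi}
\prod_{j\in S}\ \prod_{\ell\ge1}w_{j,\ell,v_\ell(x_j)},\qquad w_{j,\ell,v}\sim\mathrm{Uniform}[1,1+\sigma2^{-\ell}]\text{ independently}.
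\end{equation}
The factor for each predictor lies between $1$ and $e^\sigma$.

\begin{corollary}[Continuous predictors]\label{cor:cont}
Let $\log p\le n^{\gamma}$ for some $\gamma<1$. For almost every perturbation \eqref{eq:multi}, the following hold.
\begin{enumerate}
\item[(a)] If $r_n\to\infty$ and $r_n=n^{o(1)}$, then $E|\hat F(y\mid\X)-F(y\mid\X)|\to0$ for every $y$, where $\X$ is a new observation. If the conditional CDFs are continuous, then $E\loss(\hat F)\to0$.
\item[(b)] With the same $r_n$ and with probability tending to one, the set $T$ of predictors used by a tree is contained in $S$ and satisfies $F(\cdot\mid\X)=F(\cdot\mid\X_T)$ almost surely.
\item[(c)] If $\x_S\mapsto F(\cdot\mid\x)$ is H\"older continuous in Kolmogorov distance, and $r_n\asymp n^{c}$ for a small enough $c>0$, then $E\loss(\hat F)=O(n^{-c'})$ for some $c'>0$.
\end{enumerate}
\end{corollary}

The threshold $\lambda$ can also be replaced by the usual minimum node size.

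\begin{corollary}[Minimum node size]\label{cor:node}
In the setting of Theorem~\ref{thm:main}, let $\textit{mtry}=p$ and $1\le\nnode\le n'$. Grow each tree by making the best split that leaves at least $\nnode$ subsample observations in each child, until no such split remains. For the same set of weights,
\[
E\loss(\hat F)\le C\left(\frac{r^s}{\sigma\delta}\right)^{27s}\left\{\sqrt{\frac\lambda n}+\frac{L_n\nnode}{n}\right\}^{1/q}+C\sqrt{\frac{\log(np)}{\nnode}} .
\]
\end{corollary}

\subsection{Classification of Rank Scores}

Let $\mathcal R_n$ be the expected error of the forest of Section 3.1 under Assumptions~\ref{ass:sparse} and~\ref{ass:smooth}, averaged also over the weights. The index decides whether it decays polynomially.

\begin{theorem}[Classification]\label{thm:class}
Let $\varphi$ be nonconstant and analytic on $[0,1]$, with index $m$. Fix $\sigma$, and let $\lambda=C_0\log(np)$ with $C_0$ large enough, depending only on $\varphi$.
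\begin{enumerate}
\item[(a)] If $m<\infty$, then for all $s$ and $r$ there is $c>0$ such that $\mathcal R_n=O\{(\lambda/n)^c\}$, uniformly over $\pi$ and $(F_b)$.
\item[(b)] If $m=\infty$, then for every $c>0$ there is a model with one active binary predictor for which $\mathcal R_n\ge n^{-c}$ for all large $n$. For the scores in Proposition~\ref{prop:zeros}(c), including the Wilcoxon score, there is such a model with $\liminf_n\mathcal R_n>0$.
\item[(c)] If $m<\infty$, every model with one active binary predictor has $\mathcal R_n=O\{(\lambda/n)^{1/(4m-2)}\}$. For some such model, $\liminf_n n^{1/(4m-2)}\mathcal R_n>0$.
\end{enumerate}
\end{theorem}

The proof is in Supplementary Section~\ref{s:class}. By (b) and (c), when $p$ grows polynomially, the scores that attain the parametric exponent in every model with one active binary predictor are exactly the nonlinear convex and concave ones. The Wilcoxon score lies on the boundary of both classes and belongs to neither.

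\section{Application to Random Survival Forests}

Let $Y>0$ be a failure time and $Y^c$ a censoring time. We observe $\tilde Y=\min(Y,Y^c)$ and $J=I(Y\le Y^c)$. In a node $A$ with Nelson--Aalen estimator $\hat\Lambda_A$, take
\[
\psi_i=J_i-\hat\Lambda_A(\tilde Y_i).
\]
The sum of these scores over a child is its observed minus expected number of failures, which is the log-rank statistic. Among the splits with $\Delta>\lambda$, the tree may choose by any standardization of this statistic. Each leaf predicts $1-\exp(-\hat\Lambda)$, computed from all its training observations.

\begin{assumption}[Censoring]\label{ass:cens}
The conditional CDFs of $Y$ are continuous, and $Y^c$ is independent of $(\X,Y)$. For an end of follow-up $\tau$ and some $\rho>0$, we have $Y^c\le\tau$, $P(Y^c=\tau)\ge\rho$ and $P(Y>\tau\mid\X)\ge\rho$.
\end{assumption}

In this section, Kolmogorov distances and all statements about CDFs refer to $[0,\tau]$. The signal $a(t)$ is the difference between the means of $J+\log\{1-H_t(\tilde Y)\}$ under $G$ and under $F$.

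\begin{theorem}[Log-rank splitting]\label{thm:surv}
Suppose Assumption~\ref{ass:cens} holds. For two groups with CDFs $F$ and $G$,
\begin{equation}\label{eq:logrank}
a'(t)=\frac12E\left[\left\{\frac{G(\tilde Y)-F(\tilde Y)}{1-H_t(\tilde Y)}\right\}^2\right]\ge\frac{\rho^2}{32}\|G-F\|^3,
\end{equation}
where the expectation is over the pooled population. Theorem~\ref{thm:main} and Corollaries~\ref{cor:exact} and~\ref{cor:cont} hold for the log-rank forest with $q=3$, $L_n=\log n$, constants depending on $\rho$, and $10/n$ in place of $6/n$.
\end{theorem}

The proof is in Supplementary Section~\ref{s:surv}. Crossing hazards can cancel in the log-rank statistic, but for two given distinct survival curves they do so at no more than one allocation ratio.

\section{Discussion}

A linear rank statistic can guide a greedy forest to an arbitrary sparse conditional distribution. For analytic scores, whether it does so at a polynomial rate is decided by the signs of the even derivatives. The Wilcoxon score does not have this property. Adding a small quadratic term supplies it while retaining invariance, the treatment of ties, and almost all of the efficiency against shifts. The log-rank score has the property already.

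The results have several limitations. First, the constants in \eqref{eq:main} are large and have not been optimized. The signal that convexity guarantees is of second order in $G-F$, so a criterion designed to detect all alternatives, such as the kernel criterion of \citet{cevid}, may be more powerful against a particular difference. Second, continuous predictors are binned. With an exhaustive search over real thresholds the selected cells move with the perturbation, and our argument does not cover that case. Third, we need the noise predictors to be independent of the active block.

Finally, \eqref{eq:logrank} can fail when censoring depends on the covariates. If censoring makes the two at-risk functions equal, the signal does not depend on $t$. It would be useful to know which forms of covariate-dependent censoring, including site-specific detection limits, preserve the guarantee.

\clearpage
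\begin{center}\textbf{\Large Supplementary Materials}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Technical Details and Proofs}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\varphi$ and may change from line to line.

\subsection{Proofs of Propositions \ref{prop:deriv} and \ref{prop:zeros}}\label{s:props}

\begin{proof}[Proof of Proposition~\ref{prop:deriv}]
Let $V$ be uniform on $(0,1)$ and independent of $Y$. If $Y\sim H$, then $H^*$ is the distribution function of $(Y,V)$ in the lexicographic order, and it takes every value in $(0,1)$. Fix $t$ and write $D=D_t$. The functions $F^*$ and $G^*$ are nondecreasing and $H_t^*=(1-t)F^*+tG^*$. Hence $D$ is well defined and Lipschitz, with
\begin{equation}\label{eq:slope}
-1/(1-t)\le D'\le1/t\quad\text{almost everywhere}.
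\end{equation}
The variable $U=H_t^*(Y,V)$ has CDF $u+(1-t)D(u)$ when $Y\sim G$, and CDF $u-tD(u)$ when $Y\sim F$. Also $H^*_{t+h}(Y,V)=U+hD(U)$. Therefore
\[
a(t+h)=\int_0^1\varphi\{u+hD(u)\}\,D'(u)\,du .
\]
By \eqref{eq:slope}, $|D(u)|\le\min(u,1-u)/\min(t,1-t)$. With \eqref{eq:growth}, this shows that $\varphi^{(k)}(u+hD)D^k$ is bounded, uniformly in $u$ and in small $h$, for each $k\ge1$. We may therefore differentiate under the integral and then integrate by parts:
\[
a^{(k-1)}(t)=\int_0^1\varphi^{(k-1)}D^{k-1}D'=\frac1k\Big[\varphi^{(k-1)}D^k\Big]_0^1-\frac1k\int_0^1\varphi^{(k)}D^k .
\]
The boundary term vanishes by the same bounds. For $k=1$ we use that $\varphi$ grows at most logarithmically at the endpoints.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zeros}]
(a) The function $\varphi^{(2m)}$ has one sign and isolated zeros, and $D_t$ is continuous and not identically zero. By \eqref{eq:deriv}, $a^{(2m-1)}$ has no zero. Rolle's theorem gives the claim.

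(b) We construct a nonzero smooth $D$ with compact support in $(0,1)$ such that
\begin{equation}\label{eq:moments}
\int_0^1\varphi^{(k)}D^k=0,\qquad k=1,\dots,N .
\end{equation}
These equations are preserved when $D$ is multiplied by a constant, so we may then assume $|D'|\le1$. For $F(u)=u-D(u)/2$ and $G(u)=u+D(u)/2$ we have $D_{1/2}=D$, and \eqref{eq:deriv} proves (b).

Let $\mathcal K=\{k:1\le k\le N,\ \varphi^{(k)}\not\equiv0\}$. For $u\in(0,1)$ and real $z$, let $\xi(u,z)=(\varphi^{(k)}(u)z^k)_{k\in\mathcal K}$. We claim that every nonzero vector $e$ has $e^\top\xi(u,z)<0$ for some $(u,z)$. Let $k$ be the least element of $\mathcal K$ with $e_k\ne0$. If $k$ is odd, choose $u$ with $\varphi^{(k)}(u)\neq0$ and choose the sign of $z$ so that $e_k\varphi^{(k)}(u)z^k<0$. If $k$ is even, then $k<2m$, so $\varphi^{(k)}$ changes sign, and a choice of $u$ achieves the same inequality. This term dominates as $z\to0$, which proves the claim.

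It follows that the origin is interior to the convex hull of finitely many vectors $\xi(u_i,z_i)$. After a small perturbation, the $u_i$ are distinct and the $z_i$ are nonzero. These vectors span $\mathbb R^{\mathcal K}$, and $\sum_i\alpha_i^0\xi(u_i,z_i)=0$ for some strictly positive $\alpha_i^0$. Fix a nonzero smooth function $\chi\ge0$ with compact support, and set
\[
\Psi_k(\alpha,h)=\sum_i\alpha_iz_i^k\int\varphi^{(k)}(u_i+h\alpha_ix)\,\chi(x)^k\,dx,\qquad k\in\mathcal K .
\]
Then $\Psi(\alpha^0,0)=0$, and the derivative of $\Psi$ in $\alpha$ is surjective at $(\alpha^0,0)$. By the implicit function theorem, for every small $h>0$ there is a positive $\alpha$ near $\alpha^0$ with $\Psi(\alpha,h)=0$. Take $D(u)=\sum_iz_i\chi\{(u-u_i)/(h\alpha_i)\}$. For small $h$ the summands have disjoint supports in $(0,1)$, so $\int\varphi^{(k)}D^k=h\Psi_k(\alpha,h)=0$ for $k\in\mathcal K$. The other equations in \eqref{eq:moments} are trivial.

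(c) If $\varphi(u)+\varphi(1-u)$ is constant, take distinct continuous $F$ and $G$ that are symmetric about zero. Then $\psi_{H_t}-\varphi(1/2)$ is odd, so $a\equiv0$. If $\varphi$ is a polynomial of degree $N$, then \eqref{eq:deriv} shows that $a$ is a polynomial of degree less than $N$. When the index is infinite, (b) provides a zero of multiplicity $N$, so again $a\equiv0$.
\end{proof}

\subsection{Signal in Every Heterogeneous Cell}\label{s:pop}

We first show that the signal between two groups is small for only a few mixing proportions.

\begin{lemma}[Few nearly blind proportions]\label{lem:sub}
Under Assumption~\ref{ass:score}, let $k=2m-1$ and $d=\|G-F\|$. There is $c>0$ such that, for every $h>0$, the set $\{t\in(0,1):|a(t)|<c\,d^qh^k\}$ has Lebesgue measure at most $h$.
\end{lemma}

\begin{proof}
Assume $d>0$, and let $|D_t(u_0)|=d$. One of the two bounds in \eqref{eq:slope} has absolute value at most 2. Hence $|D_t(u)|\ge d-2|u-u_0|$ on one side of $u_0$. Since $D_t$ vanishes at both endpoints, that side contains an interval of length $d/4$ on which $|D_t|\ge d/2$. By \eqref{eq:deriv}, for all $t$,
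\[
|a^{(k)}(t)|\ge a_0:=\frac{\kappa}{2m}\,(d/2)^{2m}(d/4)^\nu .
\]
The rest is the standard sublevel set argument. Suppose that $\{|a|<\epsilon\}$ has measure greater than $h$. It then contains points $t_0<\dots<t_k$ with consecutive gaps at least $h/k$. Their divided difference equals $a^{(k)}(t)/k!$ for some $t$, so
\[
\frac{a_0}{k!}\le\sum_{i=0}^k\frac{|a(t_i)|}{\prod_{l\ne i}|t_i-t_l|}
<\epsilon\Big(\frac kh\Big)^k\sum_{i=0}^k\frac1{i!\,(k-i)!}=\frac{\epsilon}{k!}\Big(\frac{2k}h\Big)^k .
\]
This is impossible for $\epsilon=a_0\{h/(2k)\}^k$.
\end{proof}

A \emph{cell} is a product of intervals in $\{1,\dots,r\}^S$. There are at most $r^{2s}$ cells. For a cell $A$ with $\pi(A)>0$, let $F_A$ be the CDF of $Y$ given $\X_S\in A$, and let $F_A^0$ be the same CDF under the unperturbed distribution $\pi$. Define
\[
\eta(A)=\max_{b\in A}\pi(b)\|F_b-F_A^0\|,\qquad
\Gamma(A,L)=P(A)\,\Cov\{I(\X_S\in L),\psi_{F_A}(Y)\mid\X_S\in A\}.
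\]
Let $\Gamma^*(A)$ be the maximum of $|\Gamma(A,L)|$ over $L=A\cap\{x_j\le v\}$ with $j\in S$. Thus $\eta$ measures heterogeneity, and $\Gamma^*$ measures what the criterion sees. Put $K=r^s/(\sigma\delta)\ge2$.

We use the following inequality of \citet{bg}. If $Q$ is a nonzero polynomial of degree at most $d$, and $w$ is uniform on a convex body $W\subset\mathbb R^N$, then for $\epsilon\in(0,1)$,
\begin{equation}\label{eq:remez}
P\Big\{|Q(w)|<\Big(\frac{\epsilon}{4N}\Big)^d\sup_W|Q|\Big\}\le\epsilon .
\end{equation}

\begin{lemma}[No blind cells]\label{lem:cells}
Under Assumptions~\ref{ass:score} and~\ref{ass:smooth}, with probability at least $1-\delta$ over the weights, every cell with $\pi(A)>0$ satisfies
\[
\Gamma^*(A)\ge c\,\{K^{-25s}\eta(A)\}^q .
\]
\end{lemma}

\begin{proof}
Let $\delta'=\delta/(2r^{2s})$. Fix a cell with $\eta=\eta(A)>0$. It suffices to prove the bound for this cell with probability at least $1-2\delta'$. The first step finds one predictor with a marginal effect on the distribution, by polynomial anticoncentration as in \citet{kst}. The second shows that the score sees this effect.

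\emph{Step 1.} Choose $b\in A$ and $y$ with $\pi(b)|F_b(y)-F_A^0(y)|\ge\eta/2$. For $\x\in A$ write $w^{\x}=\prod_{j\in S}w_{j,x_j}$, and define
\[
Z(w)=\sum_{\x\in A}\pi(\x)w^{\x},\qquad
Z_1(w)=\sum_{\x\in A}\pi(\x)w^{\x}\{F_{\x}(y)-F_A^0(y)\}.
\]
Then $f=Z_1/Z$ equals $F_A(y)-F_A^0(y)$, and $f(\mathbf 1)=0$. On the cube $W=[1,1+\sigma]^{sr}$ we have $\pi(A)\le Z\le2^s\pi(A)$.

Take the mixed difference of $Z_1$ at $\mathbf 1$, with step $\sigma$, in the $s$ variables $w_{j,b_j}$. Only the monomial $w^b$ contains all of them, so the difference equals $\sigma^s\pi(b)\{F_b(y)-F_A^0(y)\}$. At one of the $2^s$ points involved, therefore, $|Z_1|\ge(\sigma/2)^s\eta/2$, and so $|f|\ge(\sigma/4)^s\eta/\{2\pi(A)\}$. This point differs from $\mathbf 1$ by at most 1 in each of at most $s$ coordinates. By the mean value theorem there is a pair $(j,v)$, not depending on the random weights, such that $\partial=\partial/\partial w_{jv}$ satisfies
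\[
\sup_W|\partial f|\ge\frac{(\sigma/4)^s}{2s}\,\frac{\eta}{\pi(A)} .
\]
The function $Q=Z^2\,\partial f/\pi(A)^2$ is a polynomial of degree at most $2s$, and $|\partial f|\le|Q|\le4^s|\partial f|$ on $W$. By \eqref{eq:remez}, with probability at least $1-\delta'$,
\begin{equation}\label{eq:step1}
|\partial f(w)|\ge\Big(\frac{\delta'}{4sr}\Big)^{2s}\frac{(\sigma/16)^s}{2s}\,\frac{\eta}{\pi(A)}\ge K^{-21s}\frac{\eta}{\pi(A)} .
\end{equation}
Here we used $1/\delta'\le K^3$, $4sr\le K^4$, $16/\sigma\le K^5$ and $2s\le K$.

\emph{Step 2.} Let $A_1=A\cap\{x_j=v\}$ and $A_0=A\setminus A_1$. Both have positive mass, because $\partial f\not\equiv0$. Let $G$ and $F$ be the outcome CDFs on $A_1$ and $A_0$, and put $d=\|G-F\|$, $t=P(A_1\mid A)$ and $\theta=t(1-t)$.

Condition on all weights other than $w_{jv}$. This fixes $F$ and $G$, while the odds $t/(1-t)$ are proportional to $w_{jv}$. Thus $\partial t=\theta/w_{jv}$. Since $F_A=H_t$, we obtain
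\begin{equation}\label{eq:thetad}
|\partial f|\le\theta d .
\end{equation}
Let $\theta_0$ be the least value of $\theta$ as $w_{jv}$ ranges over $[1,1+\sigma]$. The odds vary by a factor of at most 2, so $\theta\le2\theta_0$. The conditional density of $t$ is at most $2/(\sigma\theta_0)$. Apply Lemma~\ref{lem:sub} with $h=\sigma\delta'\theta_0/2$. With probability at least $1-\delta'$,
\begin{equation}\label{eq:step2}
\theta|a(t)|\ge c\,(\sigma\delta')^k\theta^{k+1}d^q\ge c\,K^{-3k}(\theta d)^q ,
\end{equation}
because $k+1\le q$ and $\sigma\delta'\ge K^{-3}$.

The quantity $\theta a(t)$ is the covariance, given $A$, between $I(X_j=v)$ and $\psi_{F_A}(Y)$. Since $I(X_j=v)=I(X_j\le v)-I(X_j\le v-1)$, we have $\Gamma^*(A)\ge P(A)\theta|a(t)|/2$. Also $P(A)\ge2^{-s}\pi(A)\ge\pi(A)^q/K$. Combining these bounds with \eqref{eq:step1}--\eqref{eq:step2} gives $\Gamma^*(A)\ge cK^{-1-3k}(K^{-21s}\eta)^q$. The lemma follows because $1+3k\le4sq$.
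\end{proof}

\subsection{Sampling Error}\label{s:sample}

Fix the weights and one tree. For a cell $A$, let $M_A(y)=P(\X_S\in A,Y\le y)$, and let $\hat M_A$ denote an empirical version. Let $\hat\Gamma$ be $\Gamma$ evaluated at the empirical distribution of the subsample. It is zero if a child is empty, and otherwise
\begin{equation}\label{eq:gammahat}
\hat\Gamma(A,L)=\frac{n_Ln_R}{n'n_A}(\bar\psi_L-\bar\psi_R),\qquad\text{so that}\qquad\hat\Gamma(A,L)^2\le\frac{\Delta(A,L)}{n'} .
\end{equation}

\begin{lemma}[Concentration over cells]\label{lem:sample}
Suppose Assumption~\ref{ass:sparse} holds, $n\ge r^s$, and $\lambda\ge C_0L_n^2\log(np)$ with $C_0$ large enough. Let $\epsilon_n=(3\log n/n)^{1/2}$. With probability at least $1-6/n$, the following hold for every cell $A$.
\begin{enumerate}
\item[(i)] $\|\hat M_A-M_A\|\le\epsilon_n$, both for the subsample and for the full sample.
\item[(ii)] Every split of $A$ on a predictor outside $S$ has $\Delta\le\lambda$.
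\item[(iii)] Every split of $A$ on a predictor in $S$ has $|\hat\Gamma(A,L)-\Gamma(A,L)|\le CL_n\epsilon_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) An empirical CDF based on $N$ observations has uniform error above $\epsilon$ with probability at most $2e^{-2N\epsilon^2}$ \citep{massart}. Apply this to the variable that equals $Y$ on $A$ and $+\infty$ elsewhere. There are at most $n^2$ cells and two samples, so (i) fails with probability at most $4/n$.

(ii) Each $\psi_i$ is the average of $\varphi$ over an interval of length at least $1/n$. By \eqref{eq:growth}, or by the boundedness of $\varphi'$, the scores lie in an interval of length $B_n\le CL_n$. Fix a cell and a split on a predictor outside $S$. Given all the pairs $(\X_{S,i},Y_i)$ and the child sizes, each child is a uniformly random subset of the node. If $n_L\le n_R$, then $\Delta\le2n_L(\bar\psi_L-\bar\psi_A)^2$, and symmetrically in the other case. Hoeffding's inequality, which holds for sampling without replacement \citep{hoeffding}, gives $P(\Delta>\lambda)\le2\exp(-\lambda/B_n^2)$. There are at most $n^3p$ pairs of a cell and a split. For large $C_0$, (ii) fails with probability at most $2/n$.

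(iii) We deduce this from (i). Define $M_A^*$ from $M_A$ as $H^*$ is defined from $H$. Let $g$ be the nondecreasing, 1-Lipschitz function on $[0,P(A)]$ with $g\{M_A^*(y,v)\}=M_L^*(y,v)$, and put $e(u)=g\{uP(A)\}-uP(L)$. If the children have CDFs $G$ and $F$, and $t=P(L\mid A)$, then $e=P(A)t(1-t)D_t$. So \eqref{eq:deriv} with $k=1$ gives
\[
\Gamma(A,L)=-\int_0^1\varphi'(u)e(u)\,du,\qquad|e(u)|\le\min(u,1-u).
\]
If a child has zero mass, this holds with $e=0$. The same statements hold for the subsample versions $\hat g$, $\hat e$ and $\hat\Gamma$.

Given $u\in(0,1)$, choose $(y,v)$ with $M_A^*(y,v)=uP(A)$. By (i), $|\hat M_A^*(y,v)-u\hat P(A)|\le2\epsilon_n$. Since $\hat g$ is 1-Lipschitz and $L$ is also a cell,
\[
|\hat g\{u\hat P(A)\}-g\{uP(A)\}|\le2\epsilon_n+|\hat M_L^*(y,v)-M_L^*(y,v)|\le3\epsilon_n .
\]
Hence $|\hat e-e|\le4\epsilon_n$, and
\[
|\hat\Gamma-\Gamma|\le\int_0^1|\varphi'(u)|\min\{4\epsilon_n,2u,2(1-u)\}\,du\le CL_n\epsilon_n .\qedhere
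\]
\end{proof}

\subsection{Consistency of the Distribution Estimator}\label{s:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take weights for which the conclusion of Lemma~\ref{lem:cells} holds, and work on the event of Lemma~\ref{lem:sample}. By (ii) and induction from the root, the tree splits only on $S$, and all its nodes are cells. At a leaf $A$, every split has $\Delta\le\lambda$. By \eqref{eq:gammahat} and (iii),
\begin{equation}\label{eq:leaf}
\Gamma^*(A)\le C\sqrt{\lambda/n},\qquad\text{and hence}\qquad\eta(A)\le CK^{25s}(\lambda/n)^{1/(2q)} .
\end{equation}

We separate the error into an approximation term and an estimation term. Since $F_A$ is a mixture of the $F_b$ over $b\in A$, we have $P(A)\|F_A-F_A^0\|\le\sum_{b\in A}P(b)\|F_b-F_A^0\|$. Summing over the leaves and using $P(b)\le2^s\pi(b)$,
\begin{equation}\label{eq:bias}
\sum_A\sum_{b\in A}P(b)\|F_b-F_A\|\le2\sum_A\sum_{b\in A}P(b)\|F_b-F_A^0\|\le2K^2\max_A\eta(A).
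\end{equation}
The leaf estimator is $\hat F_A=\hat M_A/\hat P(A)$, computed from the full sample. It satisfies
\begin{equation}\label{eq:est}
P(A)\|\hat F_A-F_A\|\le|\hat P(A)-P(A)|+\|\hat M_A-M_A\|\le2\|\hat M_A-M_A\| .
\end{equation}
There are at most $r^s$ leaves, so the estimation term is at most $2K\epsilon_n$. Together with \eqref{eq:leaf} and \eqref{eq:bias}, this proves \eqref{eq:main} when $\lambda\le n$. When $\lambda>n$ the bound is trivial. The claim for the forest follows because $\loss$ is convex and at most 1.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Let $\delta\to0$ in Lemma~\ref{lem:cells}. For almost every $w$, we have $\Gamma^*(A)>0$ for each of the finitely many cells with $\eta(A)>0$. If $\lambda/n$ is small enough, then $n\ge r^s$, and the first inequality in \eqref{eq:leaf} excludes all of these cells as leaves.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cont}]
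Let $r=2^\ell$, and let $F^{(r)}(\cdot\mid\x)$ be the CDF of $Y$ given the grid cube of side $1/r$ that contains $\x_S$. Condition on the weights at all levels other than $\ell$. The weights at level $\ell$ are constant on each cube, so they do not affect $F^{(r)}$. The binned data therefore satisfy Assumption~\ref{ass:smooth} with $\sigma/r$ in place of $\sigma$.

Apply Lemma~\ref{lem:cells} with $\delta=1/r$. By the Borel--Cantelli lemma, for almost every perturbation its conclusion holds at all large levels. The proof of Theorem~\ref{thm:main} then gives, for large $n$,
\begin{equation}\label{eq:binned}
E\|\hat F(\cdot\mid\X)-F^{(r_n)}(\cdot\mid\X)\|\le C(r_n^{s+2}/\sigma)^{27s}(\lambda/n)^{1/(2q)}+6/n .
\end{equation}

(a) The right side of \eqref{eq:binned} tends to zero. By martingale convergence, $F^{(r)}(y\mid\X)\to F(y\mid\X)$ almost surely and in $L^1$, for each $y$. If the limit is continuous in $y$, convergence at all rational $y$ implies uniform convergence. Dominated convergence finishes the proof.

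(b) Lemma~\ref{lem:sample} gives $T\subset S$ with probability tending to one. If a fixed subset of $S$ does not determine $F(\cdot\mid\X)$, then for some $y$ the variable $F(y\mid\X)$ has positive $L^1$ distance from all functions of those predictors. By (a), applied to a single tree, the probability that $T$ equals this subset tends to zero. There are finitely many subsets.

(c) For H\"older exponent $\alpha$, we have $\|F^{(r)}(\cdot\mid\X)-F(\cdot\mid\X)\|=O(r^{-\alpha})$ uniformly. If $r_n\asymp n^c$ and $27s(s+2)c<(1-\gamma)/(2q)$, both this term and \eqref{eq:binned} decay polynomially.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:node}]
On each branch, mark the first node that has no allowed split with $\Delta>\lambda$. On the event of Lemma~\ref{lem:sample}, the marked nodes are cells. By \eqref{eq:gammahat}, a split that is not allowed has $|\hat\Gamma|\le CL_n\nnode/n$. Thus the marked nodes satisfy \eqref{eq:leaf} with $\sqrt{\lambda/n}+L_n\nnode/n$ in place of $\sqrt{\lambda/n}$. The leaves refine the marked nodes, and the CDF of a leaf is the average of $F(\cdot\mid\X)$ over it. The argument for \eqref{eq:bias} therefore bounds the approximation term by $2K^2\max_A\eta(A)$, with the maximum over marked nodes.

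For the estimation term, extend the notation $M_A$ to rectangles in all $p$ predictors. Let $N=\lfloor n/\nnode\rfloor$, and fix a partition into at most $N$ rectangles. Conditioning on the number of observations in $A$ and applying Massart's inequality gives $E\|\hat M_A-M_A\|\le C\sqrt{P(A)/n}$. Hence $\sum_A\|\hat M_A-M_A\|$ has mean at most $C\sqrt{N/n}$. Changing one observation changes this sum by at most $2/n$. By the bounded differences inequality, it exceeds its mean by $x$ with probability at most $e^{-nx^2/2}$.

Listing nodes in preorder shows that there are at most $(pr+1)^{2N}$ trees with at most $N$ leaves. With probability at least $1-1/n$, the sum is therefore at most $C\sqrt{N\log(np)/n}$ for all of them. Now apply \eqref{eq:est}. The exceptional probability $7/n$ is absorbed in the last term of the stated bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:class}}\label{s:class}

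\begin{proof}
(a) The function $\varphi^{(2m)}$ has finitely many zeros in $[0,1]$, each of finite order, so Assumption~\ref{ass:score} holds for some $\nu$. For $n\ge r^s$, Theorem~\ref{thm:main} gives
\[
\mathcal R_n\le\delta+C\{r^s/(\sigma\delta)\}^{27s}(\lambda/n)^{1/(2q)}+6/n .
\]
We may assume $\lambda<n$. Take $\delta=(\lambda/n)^c$ with $c=1/\{2q(27s+1)\}$.

For the remaining parts, let $s=1$ and $r=2$. Let $F$ and $G$ be the two conditional CDFs, and let $t$ be the probability of the group with CDF $G$. At the root, $\Gamma^*=t(1-t)|a(t)|$.

\emph{Upper bound in (c).} If $F=G$ or $\pi$ is degenerate, there is no approximation error. Otherwise, $t$ has a bounded density and stays away from 0 and 1. On the event of Lemma~\ref{lem:sample}, the approximation error vanishes unless the root is a leaf. By \eqref{eq:leaf}, this requires $|a(t)|=O(\sqrt{\lambda/n})$. By Lemma~\ref{lem:sub}, such weights have probability $O\{(\lambda/n)^{1/(4m-2)}\}$. The estimation term is $O(\epsilon_n)$ by \eqref{eq:est}.

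\emph{Lower bounds in (b) and (c).} Take $\pi=(1/2,1/2)$, so that $t\in[1/3,2/3]$. Suppose that $|a(t)|\le n^{-1/2}$ and that $n$ is large. On the event of Lemma~\ref{lem:sample}, the subsample proportion $\hat t$ satisfies $\hat t(1-\hat t)\ge1/5$. The only split of the root on the active predictor then has
\[
\Delta=\frac{n'\hat\Gamma^2}{\hat t(1-\hat t)}\le5n(n^{-1/2}+C\epsilon_n)^2\le\lambda,
\]
provided $C_0$ is large enough. No other predictor is split either. Each tree therefore consists of its root alone with probability at least $1-6/n$.

Consequently, the forest's predictions at two points that differ only in the active predictor have expected distance at most $6/n$. By the triangle inequality, its expected error given $w$ is at least $(\|G-F\|-6/n)/3$. For large $n$ this gives
\[
\mathcal R_n\ge\tfrac14\|G-F\|\;P\{|a(t)|\le n^{-1/2}\}.
\]
The density of $t=w_{12}/(w_{11}+w_{12})$ is bounded below near $1/2$. If $a$ has a zero of multiplicity at least $N$ there, the last probability is at least a positive multiple of $n^{-1/(2N)}$. Proposition~\ref{prop:zeros}(b) allows $N=2m-1$ when $m$ is finite, and every $N$ when $m$ is infinite. For the pairs in Proposition~\ref{prop:zeros}(c), the probability is 1.
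\end{proof}

\subsection{Proof of Theorem \ref{thm:surv}}\label{s:surv}

\begin{proof}
Constants now depend on $\rho$. We replace Lemmas~\ref{lem:sub} and~\ref{lem:sample} by their analogs for censored data.

\emph{The signal.} Let $D=G-F$, $\Lambda_t=-\log(1-H_t)$ and $\bar K(y)=P(Y^c\ge y)$. Under $G$, the mean of $J-\Lambda_t(\tilde Y)$ is $\int_0^\tau\bar K\{dG-(1-G)\,d\Lambda_t\}$, and similarly under $F$. Thus
\[
a(t)=\int_0^\tau\bar K\,(dD+D\,d\Lambda_t).
\]
Let $R=\partial\Lambda_t/\partial t=D/(1-H_t)$. This function is continuous, has bounded variation on $[0,\tau]$, and vanishes at 0. Since $1-H_t\ge\rho$, we may differentiate under the integral:
\[
a'(t)=\int_0^\tau\bar KD\,dR=\frac12\int_0^\tau\bar K(1-H_t)\,d(R^2)=\frac12E\{R(\tilde Y)^2\}.
\]
The last step uses $\bar K(y)\{1-H_t(y)\}=P(\tilde Y\ge y)$ and Fubini's theorem.

Restrict the expectation to $\{Y^c=\tau\}$ and use $|R|\ge|D|$. With $u_\tau=H_t(\tau)\le1-\rho$, we obtain
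\[
a'(t)\ge\frac\rho2\int_0^1D_t\{\min(u,u_\tau)\}^2\,du .
\]
The function $D_t\{\min(u,u_\tau)\}$ vanishes at 0, satisfies \eqref{eq:slope}, and attains the absolute value $d=\|G-F\|$ at some $u_0\le1-\rho$. As in Lemma~\ref{lem:sub}, its absolute value is at least $d/2$ either on an interval of length $d/4$ to the left of $u_0$, or on an interval of length $\min(d/4,\rho)$ to the right. Both lengths are at least $\rho d/4$, which proves \eqref{eq:logrank}.

Lemma~\ref{lem:sub} now holds with $k=1$ and $q=3$. The proof of Lemma~\ref{lem:cells} applies without change, with $y\le\tau$ and with $J-\Lambda_A(\tilde Y)$ in place of $\psi_{F_A}(Y)$, where $\Lambda_A=-\log(1-F_A)$.

\emph{Sampling error.} Define
\[
N_A(y)=P(\X_S\in A,\tilde Y\le y,J=1),\qquad V_A(y)=P(\X_S\in A,\tilde Y\ge y).
\]
As in Lemma~\ref{lem:sample}(i), with probability at least $1-8/n$ the empirical versions of these functions are uniformly within $\epsilon_n$, for every cell and both samples. The scores lie in $[-1-\log n,1]$, so the proof of (ii) is unchanged. For (iii) and the leaf estimator, write
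\[
\Gamma(A,L)=N_L(\tau)-\int_0^\tau\frac{V_L}{V_A}\,dN_A,\qquad\Lambda_A(y)=\int_0^y\frac{dN_A}{V_A},
\]
with the same formulas for the empirical versions. Let $M=P(A)$, so that $V_A\ge\rho^2M$ on $[0,\tau]$. We claim that
\begin{equation}\label{eq:censerr}
|\hat\Gamma-\Gamma|\le C\epsilon_n,\qquad M\|\hat F_A-F_A\|\le C\epsilon_n .
\end{equation}

If $\rho^2M\le2\epsilon_n$, the claim follows from $|\Gamma|\le M$, $|\hat\Gamma|\le M+\epsilon_n$ and $\|\hat F_A-F_A\|\le1$. Otherwise $\hat V_A\ge\rho^2M/2$ and $\hat N_A(\tau)\le2M$, and
\[
\left\|\frac{\hat V_L}{\hat V_A}-\frac{V_L}{V_A}\right\|\le\frac{C\epsilon_n}M,\qquad
\left\|\frac M{\hat V_A}-\frac M{V_A}\right\|\le\frac{C\epsilon_n}M .
\]
Replacing the empirical integrands by their population versions thus changes $\hat\Gamma$ and $M\hat\Lambda_A$ by at most $C\epsilon_n$. The functions $V_L/V_A$ and $M/V_A$ have supremum and total variation at most $C$ on $[0,\tau]$. Integration by parts bounds their integrals against $d(\hat N_A-N_A)$ by $C\epsilon_n$. Since $1-e^{-x}$ is 1-Lipschitz for $x\ge0$, this proves \eqref{eq:censerr}.

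With \eqref{eq:censerr} in place of Lemma~\ref{lem:sample}(iii) and \eqref{eq:est}, the proofs of Theorem~\ref{thm:main} and Corollaries~\ref{cor:exact} and~\ref{cor:cont} apply as written.
\end{proof}

\end{document}
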